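\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\expit}{\operatorname{expit}}

\title{How Many Orders Must Binary Knockoffs Match?\\ A Logarithmic Threshold for Weakly Coupled Ising Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoffs control the false discovery rate (FDR) whatever the relationship between the response and the features, but exact knockoffs can be expensive to build. For $p$ binary features, Xie and Chan gave an exact construction that matches marginal interactions up to order $p$, and a practical approximation that stops at order two and has no guarantee. We determine how far the order can be lowered when the free parameters are set to zero, as they suggest. Let $n$ be the sample size, and let $\tau$, which we assume to be below a universal constant, bound the degree-weighted coupling strength of the Ising model. For every order $k\ge2$ we construct a known Ising model with $O(k)$ features, and a nonlinear response, for which the knockoff filter with the cross-validated Lasso has FDR close to one once $n\ge(c\tau)^{-2(k+1)}$. Conversely, for every model of strength at most $\tau$, every response and every knockoff statistic, the order-$k$ construction exists and its FDR exceeds the target by at most $\sqrt n\,p\,(C\tau)^{k+1}$. Thus, for fixed $\tau$ and $p$ at most polynomial in $n$, an order proportional to $\log n$ is necessary in the worst case and is sufficient.
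\end{abstract}

\section{Introduction}

When many features are candidates for a regression model, one would like to select the relevant ones while keeping the expected fraction of false selections small. The knockoff filter of \citet{barber15} does this by comparing each feature with a synthetic control. Its Model-X version \citep{candes18} needs no assumption on the response. Instead, the joint law of the features and their controls must be unchanged when any feature is swapped with its control.

For binary features, \citet{xie18} build this joint law from the mixed parametrization of \citet{glonek96}. They prescribe all marginal interactions of order at most $p$ and set the higher log-linear interactions to zero. This gives exact FDR control, even when the regression model is misspecified, but it takes exponentially many parameters. Their experiments therefore replace order $p$ by order two. They point out that the result is not exact, and they support it by simulation. The two constructions are the ends of a family indexed by the order $k$. We ask how far down this family their FDR theorem extends.

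Several papers study related questions. \citet{barber20} bound the FDR of knockoffs built from a wrong feature distribution in terms of the errors in its conditional laws. Their converse uses a specially designed testing procedure and does not run the knockoff filter. \citet{romano20} give numerical examples in which Gaussian second-order knockoffs lose FDR control. \citet{fan25} prove that Gaussian second-order knockoffs are asymptotically valid for several statistics based on two moments, under regularity conditions. Their generator is linear in the features, and the binary generator is not. \citet{bates21} observe that the naive symmetric Ising model on features and knockoffs has the wrong marginal. They give an exact sampler whose cost is exponential in the treewidth, and a lower bound on density queries. \citet{spector22} formulate maximum entropy knockoffs for discrete features as a program of exponential size. To our knowledge, no earlier work bounds the error of the binary construction in terms of its order, from above or from below.

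\textbf{Our contributions.} We study Ising features whose coupling strength, defined in \eqref{strength}, is at most a small number $\tau$. The free parameters take the zero values suggested by \citet{xie18}. In this setting we
\begin{enumerate}
\item construct, for each $k\ge2$, a model and a nonlinear response for which the order-$k$ procedure with the cross-validated Lasso has FDR close to one when $n\ge(c\tau)^{-2(k+1)}$,
\item prove that the FDR and the power of the order-$k$ procedure are always within $\sqrt n\,p\,(C\tau)^{k+1}$ of those of the exact procedure,
\item conclude that, for fixed $\tau$ and $p$ at most polynomial in $n$, the order can be lowered from $p$ to a multiple of $\log n$ and no further.
\end{enumerate}
The constants $c$ and $C$ do not depend on $k$, which is what the third statement requires.

The failure has a simple cause. Summing out a feature induces an interaction among its neighbors. In the joint law the knockoff of that feature induces the same interaction, so it is counted twice. The exact construction cancels the second copy. The order-$k$ construction has no term with which to cancel it on $k+1$ neighbors, and the Lasso detects what is left.

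\section{Preliminaries}

\subsection{The Knockoff Filter}\label{sec:filter}

We observe $n$ independent copies of $(X,Y)$, with $X\in\{0,1\}^p$, and draw $\tilde X$ from $X$ in each row without looking at $Y$. Write $Z=(X,\tilde X)$, indexed by $V=\{1,\ldots,p,\tilde1,\ldots,\tilde p\}$. Feature $j$ is null if $Y$ is independent of $X_j$ given the other features. A knockoff statistic is a vector $W$ computed from the data such that swapping columns $j$ and $\tilde j$ changes the sign of $W_j$ and nothing else. At level $q$ the filter selects $\{j:W_j\ge T\}$, where $T$ is the smallest nonzero $|W_j|$ satisfying
\begin{equation}\label{threshold}
\frac{1+\#\{j:W_j\le-T\}}{\#\{j:W_j\ge T\}}\le q .
\end{equation}
Nothing is selected if there is no such value. If the law of $Z$ is invariant under all swaps, the FDR is at most $q$ \citep{candes18}.

The Lasso Coefficient Difference (LCD) statistic is $W_j=|\hat\beta_j(\lambda)|-|\hat\beta_{\tilde j}(\lambda)|$. Here $\hat\beta(\lambda)$ minimizes half the mean squared error plus $\lambda$ times the $\ell_1$ norm of the slopes, with an unpenalized intercept. We choose $\lambda\ge0$ to minimize the ten-fold cross-validation error, with folds as equal in size as possible. Any fixed number of folds would do. Ties are broken symmetrically.

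\subsection{Ising Model and Coupling Strength}

The features have the known distribution
\[
\mu(x)\propto\exp\Big\{\sum_j\Theta_{jj}x_j+\sum_{i<j}\Theta_{ij}x_ix_j\Big\},
\]
with $\Theta$ symmetric. Let $d_j$ be the number of $i\ne j$ with $\Theta_{ij}\neq0$. The \emph{strength} of the model is
\begin{equation}\label{strength}
\tau(\Theta)=\max_i\sum_{j\ne i}d_j|\Theta_{ij}| .
\end{equation}
It does not involve the external fields $\Theta_{jj}$, so rare features are allowed. A graph of maximum degree $d$ with couplings at most $\tau/d^2$ in absolute value has strength at most $\tau$. A star with $L$ leaves and couplings $\tau/L$ has strength $\tau$.

\subsection{Marginal and Log-Linear Interactions}

A \emph{table} is a strictly positive distribution $\pi$ on a binary cube, and $\pi_I$ is its margin on the index set $I$. For a function $f$ on the cube, let $\Delta_af=f|_{z_a=1}-f|_{z_a=0}$ and $\Delta_A=\prod_{a\in A}\Delta_a$. The multivariate logistic parameters are
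\[
\eta^A(\pi)=\Delta_A\log\pi_A,\qquad A\ne\emptyset .
\]
The log-linear parameter $\gamma^A(\pi)$ is the uniform average of $\Delta_A\log\pi$ over the remaining coordinates. Let $\mathcal E_k$ be the set of tables with $\gamma^A=0$ for all $|A|>k$. Equivalently, $\log\pi$ is a polynomial of degree at most $k$. We use two standard facts.
\begin{itemize}
\item \textbf{Fact 1} \citep[Theorem 2]{bergsma02}. The margin $\pi_I$ is determined by the numbers $\eta^A(\pi)$, $\emptyset\ne A\subseteq I$.
\item \textbf{Fact 2} \citep{csiszar75}. For every table $\pi$, exactly one $\pi'\in\mathcal E_k$ has the same margins of order at most $k$. It satisfies $\KL(\pi\|\pi'')=\KL(\pi\|\pi')+\KL(\pi'\|\pi'')$ for all $\pi''\in\mathcal E_k$.
\end{itemize}

\section{Binary Knockoffs of Order $k$}

\subsection{Construction}

For $a\in V$ let $[a]\in\{1,\ldots,p\}$ be its feature index, and let $[A]=\{[a]:a\in A\}$. Call $A\subseteq V$ \emph{transversal} if it contains no pair $\{j,\tilde j\}$. Exchangeability dictates the value of $\eta^A$ on transversal sets and leaves the other values free. Setting the free values to zero gives
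\begin{equation}\label{targets}
\eta^A=\begin{cases}\eta^{[A]}(\mu)&\text{if $A$ is transversal,}\\0&\text{otherwise.}\end{cases}
\end{equation}
For $2\le k\le p$, the order-$k$ construction is as follows.
\begin{itemize}
\item \textbf{Step 1:} Find the table $\pi^{(k)}\in\mathcal E_k$ on $\{0,1\}^V$ that satisfies \eqref{targets} for $|A|\le k$.
\item \textbf{Step 2:} Given $X=x$, draw $\tilde X$ with probabilities proportional to $\pi^{(k)}(x,\cdot)$.
\end{itemize}
The generated pair has law
\[
Q^{(k)}(x,\tilde x)=\mu(x)\,\pi^{(k)}(\tilde x\mid x).
\]
We write $\fdr_k$ for the resulting FDR. By Facts 1 and 2, $\pi^{(k)}$ is unique if it exists, and so it is swap invariant. The case $k=p$ is the exact construction of \citet{xie18}. There the $X$-margin is $\mu$, so $Q^{(p)}=\pi^{(p)}$ and $\fdr_p\le q$. The case $k=2$ is their approximation.

\subsection{Theoretical Results}

There are universal constants $\tau_0>0$ and $C_0<1/\tau_0$ for which the following theorems hold. We first state the lower bound.

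\begin{theorem}\label{thm:lower}
For $q,\epsilon\in(0,1)$ there is $c=c(q,\epsilon)\in(0,1)$ with the following property. Let $k\ge2$, $0<\tau\le\tau_0$ and $p=k+1+\lceil2k/\min(q,\epsilon)\rceil$. There are an Ising model on a star with $p$ nodes and $\tau(\Theta)\le\tau$, and a response
\[
Y=g(X_1,\ldots,X_k)+N(0,1),\qquad|g|\le1,
\]
such that $\pi^{(k)}$ exists and the filter at level $q$ with the LCD statistic has
\[
\fdr_k\ge1-\epsilon\qquad\text{for all }n\ge(c\tau)^{-2(k+1)} .
\]
\end{theorem}

The next theorem shows that the exponent $2(k+1)$ cannot be reduced.

\begin{theorem}\label{thm:upper}
Suppose $\tau(\Theta)\le\tau\le\tau_0$. Then $\pi^{(k)}$ exists for all $2\le k\le p$. For any law of $Y$ given $X$, the total variation distance between $n$ rows of $(X,\tilde X,Y)$ under the order-$k$ construction and under the exact construction is at most $\sqrt n\,p\,(C_0\tau)^{k+1}$. Hence, for every knockoff statistic, the powers of the two procedures differ by at most this amount, and
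\[
\fdr_k\le q+\sqrt n\,p\,(C_0\tau)^{k+1}.
\]
\end{theorem}

For the second-order approximation, with $p$ as in Theorem~\ref{thm:lower}, the worst-case FDR therefore passes from about $q$ to about one at $n\asymp\tau^{-6}$. Solving the two bounds for $k$ gives the following.

\begin{corollary}
Fix $q,\epsilon\in(0,1)$, $a>0$ and $0<\tau\le\tau_0$. Consider the supremum of $\fdr_k$, with the LCD statistic, over all responses and all Ising models with $k\le p\le n^a$ and $\tau(\Theta)\le\tau$. For large $n$, it is
\[
\text{at least }1-\epsilon\ \text{ if }\ k+1\le\frac{\log n}{2\log\frac1{c\tau}},
\qquad
\text{at most }q+\epsilon\ \text{ if }\ k+1\ge\frac{(1+2a)\log n+2\log\frac1\epsilon}{2\log\frac1{C_0\tau}} .
\]
\end{corollary}

The ratio of the two coefficients of $\log n$ tends to $1+2a$ as $\tau\to0$.

Both proofs go through the table $\pi^*$ that satisfies \eqref{targets} for \emph{all} nonempty $A\subseteq V$. Its existence is not automatic, because prescribed margins need not be compatible. Section~\ref{sec:expansion} constructs it as a power series in the couplings, with a radius of convergence that does not depend on $p$.

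\subsection{Expansion in the Couplings}\label{sec:expansion}

Fix the external fields and a symmetric matrix $J$ with zero diagonal and $\tau(J)\le1$. Let $\mu_t$ be the Ising model with couplings $tJ$. For $a,e\in V$ put $J_{ae}=J_{[a][e]}$ and $r_a=\expit(\Theta_{[a][a]})$, where $\expit(y)=1/(1+e^{-y})$. Let $\pi_0$ be the product table with means $r_a$, and let $\mean_0$ be its expectation. Every function on the cube has a unique expansion in the basis
\[
\phi_A(z)=\prod_{a\in A}(z_a-r_a),
\]
and the coefficient of $\phi_A$ in $f$ is $\mean_0\Delta_Af$. Let $\kappa_\ell(r)$ be the $\ell$th cumulant of a Bernoulli$(r)$ variable. We write $A\cup v$ for $A\cup\{v\}$. A sum over $(B_1,\ldots,B_\ell)\vdash A$ runs over ordered lists of disjoint, possibly empty sets with union $A$.

We will bound the series by sums over trees. Tree bounds are classical in cluster expansions; see for example \citet{brydges87}. The inverse-power weights below follow the majorant device of \citet{lax53}. The additional difficulty here is that we must undo marginalization as well as perform it. Part (c) of Lemma~\ref{lem:trees} is what allows this.

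Set $\rho=1/480$, $K_{ae}=|J_{ae}|/2000$ and $\omega(d)=(d-1)!/d^2$. A \emph{labelled tree} $\tree$ is a tree on the nodes $\{1,\ldots,N\}$, for some $N\ge2$, with a label $l(\alpha)\in V$ at each node $\alpha$. Labels may repeat, and $N_a$ denotes the number of nodes labelled $a$. For $s\in[1,4]^V$ define
\[
w_s(\tree)=\frac1{N!}\prod_{\text{edges }\alpha\alpha'}K_{l(\alpha)l(\alpha')}\prod_{\alpha}s_{l(\alpha)}\,\omega(\deg\alpha),
\qquad
F_s(A)=\sum_{\tree}w_s(\tree)\prod_{a\in A}N_a .
\]

\begin{lemma}\label{lem:trees}
Let $s\in[1,4]^V$, $A\subseteq V$ and $v\notin A$.
\begin{enumerate}
\item[(a)] $\sum_{B\subseteq V}(2\rho)^{|B|}F_s(B)\le\sum_\tree2^Nw_s(\tree)\le9\sum_{i<j}|J_{ij}|$.
\item[(b)] For $\ell\ge1$, $\sum_{(B_1,\ldots,B_\ell)\vdash A}\prod_iF_s(B_i\cup v)\le80^{\ell-1}F_s(A\cup v)$.
\item[(c)] If $s'\in[1,4]^V$ is obtained from $s$ by doubling $s_v$, then $F_{s'}(A)-F_s(A)\ge\frac14F_{s'}(A\cup v)$.
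\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality holds because $\prod_a(1+2\rho N_a)\le2^N$. The rows of $K$ sum to at most $10^{-3}$. So for a fixed tree, the product of edge weights summed over all labels is at most $10^{-3(N-2)}\sum_{a,e}K_{ae}$. There are $(N-2)!/\prod_\alpha(\deg\alpha-1)!$ trees with a given degree sequence, and at most $4^N$ degree sequences. Hence
\[
\sum_\tree2^Nw_s(\tree)\le\sum_{N\ge2}32^N10^{-3(N-2)}\cdot\frac8{2000}\sum_{i<j}|J_{ij}|\le9\sum_{i<j}|J_{ij}| .
\]

(b) Take commuting variables $\xi_a$, $a\ne v$, with $\xi_a^2=0$. Give each node labelled $a\ne v$ the extra factor $1+\xi_a$. Let $R$ be the total weight of trees with a distinguished root labelled $v$. For $v\notin B$, the coefficient of $\prod_{a\in B}\xi_a$ in $R$ is $F_s(B\cup v)$. Decomposing at the root gives
\[
R=s_v\sum_{d\ge1}\frac{\omega(d)}{d!}y^d=s_v\sum_{d\ge1}\frac{y^d}{d^3},
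\]
where $y$ is the total weight of one branch and has nonnegative coefficients. Since $\sum_{d+d'=D}(dd')^{-3}\le20D^{-3}$, we have $R^2\le80R$ coefficientwise. Iterating gives (b).

(c) We may assume $F_{s'}(A\cup v)>0$. Let $\mean$ refer to the distribution on labelled trees proportional to $w_{s'}(\tree)\prod_{a\in A\cup v}N_a$. All moments of $N$ are finite by (a). We have
\[
F_{s'}(A)-F_s(A)=\sum_\tree w_{s'}(\tree)(1-2^{-N_v})\prod_{a\in A}N_a\ge\tfrac12F_{s'}(A\cup v)\,\mean[1/N_v].
\]
By Jensen's inequality it suffices to show that $m_2:=\max_a\mean N_a^2\le4$.

Consider a tree of positive weight with an ordered pair of distinct nodes $\alpha,\alpha'$, both labelled $a$. By symmetry we may take $\alpha'=N$ if we replace $1/N!$ by $1/(N-1)!$. Let $\zeta$ be the neighbor of $\alpha'$ on the path to $\alpha$. Then $\zeta\ne\alpha$, since $K_{aa}=0$. Delete the edge $\alpha'\zeta$ and merge $\alpha'$ into $\alpha$. The result is a labelled tree $\tree'$ on $N-1$ nodes.

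Suppose that $\alpha$ and $\zeta$ have degrees $D$ and $d$ in $\tree'$. The original tree is recovered from $(\tree',\alpha,\zeta)$ by choosing which edges at $\alpha$ belonged to $\alpha'$, among the $D-1$ edges that do not lead toward $\zeta$. The degree weights satisfy
\[
\sum_{i=0}^{D-1}\binom{D-1}{i}\frac{\omega(D-i)\,\omega(i+1)}{\omega(D)}
=\sum_{i=0}^{D-1}\frac{D^2}{(D-i)^2(i+1)^2}\le14,
\qquad\frac{\omega(d+1)}{\omega(d)}\le d .
\]
The restored node contributes $s'_a\le4$, and the restored edge contributes $K_{a\,l(\zeta)}$. The product of the counts over $A\cup v$ grows by a factor of at most $2$. Therefore
\[
\mean[N_a(N_a-1)]\le112\sum_{e\in V}K_{ae}\,\mean[N_aM_e],
\]
where $M_e$ is the total degree of the nodes labelled $e$.

The edges counted by $M_e$ form a forest whose nodes are labelled by $e$ or by one of its $2d_{[e]}$ neighbors in $V$. A forest has no more edges than nodes, so the Cauchy--Schwarz inequality gives $\mean[N_aM_e]\le(1+2d_{[e]})m_2$. Since $\tau(J)\le1$, we have $\sum_eK_{ae}(1+2d_{[e]})\le6/2000$. Thus $m_2\le\sqrt{m_2}+m_2/2$, and $m_2\le4$.
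\end{proof}

Put $b=\rho^2/2000$, and let $[t^m]$ denote the coefficient of $t^m$.

\begin{lemma}\label{lem:series}
For real $|t|<b$ there is a table $\pi^*_t$ satisfying \eqref{targets}, with $\mu=\mu_t$, for all nonempty $A\subseteq V$. It has the form $\pi^*_t\propto\pi_0\exp\{\sum_{A\ne\emptyset}u_A(t)\phi_A\}$, where the $u_A$ are power series with $u_A(0)=0$ and
\begin{equation}\label{seriesbound}
\sum_{A\ne\emptyset}2^{|A|}\sum_{m\ge1}b^m\,\big|[t^m]u_A\big|\le9\sum_{i<j}|J_{ij}| .
\end{equation}
\end{lemma}

\begin{proof}
At $t=0$ the table $\pi_0$ satisfies \eqref{targets}, and the Jacobian of $(u_A)\mapsto(\eta^A)$ at $u=0$ is the identity. The inverse function theorem gives an analytic solution near $t=0$. We now bound its Taylor coefficients.

\emph{A recursion.} For either family, $\mu_t$ or $\pi_t^*$, let $U_I$ be the logarithm of the ratio of its $I$-margin to the $I$-margin at $t=0$. Let $v\in I$ and $h=\Delta_vU_I$. Summing over $z_v$ gives
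\begin{equation}\label{identity}
U_I-U_{I\setminus v}=z_vh-\log(1-r_v+r_ve^h)=(z_v-r_v)h-\sum_{\ell\ge2}\frac{\kappa_\ell(r_v)}{\ell!}h^\ell .
\end{equation}
The logarithm has modulus at most $1$ for complex $|h|\le1/3$, so the coefficient of $h^\ell$ is at most $3^\ell$ in absolute value. By the discrete Leibniz rule, $\Delta_A(h^\ell)$ is the sum over $(B_1,\ldots,B_\ell)\vdash A$ of the products $\prod_i\Delta_{B_i}h$, with each factor evaluated at some point of the cube. For $\emptyset\ne A\subseteq I$ define
\[
D^M_I(A)=\sum_{m=1}^Mb^m\max_z\big|[t^m]\Delta_AU_I\big| .
\]
Since $h$ vanishes at $t=0$, for $v\in I\setminus A$ we obtain
\begin{equation}\label{recursion}
\big|D^M_I(A)-D^M_{I\setminus v}(A)\big|\le3D_I^M(A\cup v)+\sum_{\ell\ge2}3^\ell\sum_{(B_1,\ldots,B_\ell)\vdash A}\ \prod_iD^{M-1}_I(B_i\cup v).
\end{equation}
Suppose each quantity $D_I(B)$ on the right is at most $\rho^{|B|}F_s(B)$. By Lemma~\ref{lem:trees}(b), the right side is then at most
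\begin{equation}\label{increment}
\rho^{|A|}F_s(A\cup v)\sum_{\ell\ge1}(3\rho)^\ell80^{\ell-1}\le\tfrac14\rho^{|A|}F_s(A\cup v).
\end{equation}

\emph{Removing variables from $\mu_t$.} For $I\subseteq\{1,\ldots,p\}$, let $s$ equal $2$ on $\{1,\ldots,p\}\setminus I$ and $1$ elsewhere. We claim that $D_I^M(A)\le\rho^{|A|}F_s(A)$ for all $M$. For the full set $I$ we have $D^M_I(\{i,j\})\le\rho^2K_{ij}$ and $D^M_I(\{i\})\le\rho^2\sum_jK_{ij}$, while $D^M_I(A)=0$ for $|A|\ge3$. Trees with two nodes already give the claim in this case. The step from $I$ to $I\setminus v$ follows from \eqref{recursion}, \eqref{increment}, Lemma~\ref{lem:trees}(c) and the monotonicity of $F_s$ in $s$. In particular,
\begin{equation}\label{boundary}
D_A^M(A)\le\rho^{|A|}F_{\mathbf 2}(A),
\end{equation}
where $\mathbf 2$ is the constant vector. Now $\Delta_AU_A=\eta^A(t)-\eta^A(0)$, and $F_{\mathbf2}$ is invariant under swaps. So \eqref{targets} shows that \eqref{boundary} also holds for $\pi^*_t$ and every nonempty $A\subseteq V$.

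\emph{Adding variables to $\pi^*_t$.} For $I\subseteq V$, let $s(I)$ equal $4$ on $I$ and $2$ elsewhere. We claim that
\begin{equation}\label{claim}
D^M_I(A)\le\rho^{|A|}F_{s(I)}(A).
\end{equation}
Use induction on $M$, then on $|I|$, then downward on $|A|$. The case $M=0$ is trivial, and the case $A=I$ follows from \eqref{boundary}. Otherwise pick $v\in I\setminus A$. The induction hypothesis covers $D^M_{I\setminus v}(A)$ and every term on the right of \eqref{recursion}. Hence
\[
D^M_I(A)\le\rho^{|A|}\Big\{F_{s(I\setminus v)}(A)+\tfrac14F_{s(I)}(A\cup v)\Big\}\le\rho^{|A|}F_{s(I)}(A)
\]
by Lemma~\ref{lem:trees}(c).

Since $u_A=\mean_0\Delta_AU_V$, the bound \eqref{seriesbound} follows from \eqref{claim} and Lemma~\ref{lem:trees}(a). The series therefore define a table for every $t\in(-b,b)$. Both sides of \eqref{targets} are real analytic on this interval and agree near $0$, so they agree throughout.
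\end{proof}

The next lemma makes the double counting explicit. From here on, $O(t^m)$ records only an order of vanishing at $t=0$, with no claim of uniformity.

\begin{lemma}\label{lem:leading}
For the family $\pi^*_t$ and $A\subseteq I\subseteq V$, we have $\Delta_AU_I=tJ_{ae}+O(t^2)$ if $A=\{a,e\}$, and $\Delta_AU_I=O(t^{|A|})$ if $|A|\ge3$. Moreover, for $|A|\ge3$,
\[
u_A(t)=\big(\mathbf 1\{A\text{ transversal}\}-2\big)H(A)\,t^{|A|}+O(t^{|A|+1}),
\qquad H(A)=\sum_{j=1}^p\kappa_{|A|}(r_j)\prod_{a\in A}J_{ja}.
\]
\end{lemma}

\begin{proof}
Let $\nu(A)=1$ if $|A|\le2$, and $\nu(A)=|A|$ otherwise. For $v\notin B$ we have $\nu(B\cup v)\ge|B|$, with equality only if $|B|=1$. We claim that $\Delta_AU_I$ vanishes to order at least $\min\{\nu(A),M\}$, for every $M$ and for both families.

Run the two inductions in the proof of Lemma~\ref{lem:series}. The claim holds for the full Ising model. After $\Delta_A$ is applied to \eqref{identity}, the linear term has order at least $\min\{\nu(A\cup v),M\}$. In a product of two or more factors, the $i$th factor has order at least $1$ and at least $\min\{\nu(B_i\cup v),M-1\}$. So the product has order at least $\min\{|A|,M\}$. This proves the claim.

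Consequently $\Delta_A(U_I-U_{I\setminus v})=O(t^{|A|})$. For pairs, the coefficient of $t$ is therefore the same in every margin, which gives the first assertion. For $|A|\ge3$, only the $|A|!$ lists of singletons contribute at order $|A|$, so
\[
\Delta_A(U_I-U_{I\setminus v})=-t^{|A|}\kappa_{|A|}(r_v)\prod_{a\in A}J_{va}+O(t^{|A|+1}).
\]
Removing the other features from $\mu_t$ one at a time shows that $\eta^A=H(A)t^{|A|}+O(t^{|A|+1})$ for transversal $A$. Now add the elements of $V\setminus A$ to the $A$-margin of $\pi_t^*$. Each feature outside $[A]$ is added twice, as $j$ and as $\tilde j$. Elements $v$ with $[v]\in[A]$ contribute nothing at this order, since $J$ has zero diagonal. The total change is $-2H(A)t^{|A|}+O(t^{|A|+1})$.
\end{proof}

\subsection{FDR Control at Logarithmic Order}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C_0=2/b$ and $\tau_0<b/2$. Write the couplings as $\tau J$ with $\tau(J)\le1$, and let $\pi^*=\pi^*_\tau$. Applying Fact 2 to $\pi^*$ produces $\pi^{(k)}$, which proves existence.

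Let $R=\sum_{|A|>k}u_A(\tau)\phi_A$. By Lemma~\ref{lem:leading}, each series in this sum starts at order $k+1$ or later. Since $|\phi_A|\le1$ and $\sum_{i<j}|J_{ij}|\le p/2$, the bound \eqref{seriesbound} gives
\[
\|R\|_\infty\le\tfrac92\,p\,(\tau/b)^{k+1}.
\]
The table $\pi'\propto\pi^*e^{-R}$ lies in $\mathcal E_k$. Two applications of Fact 2, followed by Hoeffding's lemma, give
\[
\KL(\pi^{(p)}\|\pi^{(k)})\le\KL(\pi^*\|\pi^{(k)})\le\KL(\pi^*\|\pi')=\mean_{\pi^*}R+\log\mean_{\pi^*}e^{-R}\le\tfrac12\|R\|_\infty^2 .
\]
Both $\pi^{(p)}$ and $Q^{(k)}$ have $X$-margin $\mu$. So the chain rule gives $\KL(\pi^{(p)}\|Q^{(k)})\le\KL(\pi^{(p)}\|\pi^{(k)})$. Appending $Y$ does not change the divergence, and taking $n$ rows multiplies it by $n$. By Pinsker's inequality the total variation distance is at most $\frac12\sqrt n\|R\|_\infty\le\sqrt n\,p\,(C_0\tau)^{k+1}$. The remaining statements follow because FDR and power are expectations of $[0,1]$-valued functions, and $\fdr_p\le q$.
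\end{proof}

\subsection{Failure below Logarithmic Order}

To prove Theorem~\ref{thm:lower}, we first find a response whose best linear predictor prefers many null features to their knockoffs.

\begin{lemma}\label{lem:gap}
Let $k\ge2$, $k<L\le C_1k$, $p=L+1$ and $0<\tau\le\tau_0$. There are an Ising model of strength at most $\tau$ on the star with center $p$, and a function $g(X_1,\ldots,X_k)$ with $|g|\le1$, such that the following holds under $Q^{(k)}$. The second moment matrix of $(1,(Z_a-r_a)_{a\in V})$ has eigenvalues in $[1/6,3/2]$, and the population least squares coefficients $\beta^*$ of $g$ on these variables satisfy
\[
|\beta^*_j|-|\beta^*_{\tilde j}|\ge(c_1\tau)^{k+1}\qquad\text{for all }k<j\le L .
\]
Here $c_1>0$ depends only on $C_1$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes a universal constant that may change from line to line.

\textbf{Step 1: The model.} Let $J_{jp}=1/L$ for $j\le L$, with no other couplings. Then $\tau(J)=\sum_{i<j}|J_{ij}|=1$. The recursion $\kappa_{\ell+1}=r(1-r)\kappa_\ell'$ shows that $\kappa_{k+1}(r)$ is a polynomial of degree $k+1$ with leading coefficient $\pm k!$. By Chebyshev's bound for monic polynomials, some $r\in[1/4,1/3]$ satisfies
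\begin{equation}\label{cumulant}
|\kappa_{k+1}(r)|\ge k!\,48^{-(k+1)} .
\end{equation}
Also $\kappa_3(r)=r(1-r)(1-2r)\ge1/16$. Choose the fields so that every $r_a$ equals $r$, and put $\sigma^2=r(1-r)\ge3/16$.

\textbf{Step 2: The generated law.} For a complex function $f=\sum_Af_A\phi_A$, define $\|f\|=\sum_A2^{|A|}|f_A|$. This norm dominates the supremum norm. It is submultiplicative, because $\phi_{\{a\}}^2=\sigma^2+(1-2r)\phi_{\{a\}}$. Let $P_{\le k}$ keep the terms with $|A|\le k$, let $P_S$ keep those with $A\subseteq S$, and write $P_X$ for $P_{\{1,\ldots,p\}}$. These maps have norm one. For a density relative to $\pi_0$, the map $P_S$ gives the density of the $S$-margin.

By \eqref{seriesbound}, $f_t=\pi_t^*/\pi_0$ extends analytically to a disc of universal radius, on which $\|f_t-1\|\le C|t|$. On a smaller disc of universal radius, the map
\[
w\mapsto P_{\le k}(f_t-1)-P_{\le k}(e^w-1-w)
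\]
sends the ball $\|w\|\le1/4$ to itself, with Lipschitz constant below $1/2$. Its fixed point $w_t$ is analytic in $t$, has degree at most $k$, and satisfies $\|w_t\|\le C|t|$ and $P_{\le k}e^{w_t}=P_{\le k}f_t$. For real $t$, this says that $\pi^{(k)}=\pi_0e^{w_t}$. Hence the density of $Q^{(k)}$ is
\[
\psi_t=e^{w_t}\,\frac{P_Xf_t}{P_Xe^{w_t}} .
\]
It is analytic, with $\|\psi_t-1\|\le C|t|$, on a disc $|t|\le b_1$ of universal radius.

By Lemma~\ref{lem:leading},
\[
\log f_t-P_{\le k}\log f_t=t^{k+1}R_0+O(t^{k+2}),\qquad
R_0=\sum_{|A|=k+1}\big(\mathbf1\{A\text{ transversal}\}-2\big)H(A)\phi_A .
\]
Thus $\exp(P_{\le k}\log f_t)=f_t-t^{k+1}R_0+O(t^{k+2})$. Since $P_{\le k}R_0=0$, the function $P_{\le k}\log f_t$ solves the fixed point equation up to $O(t^{k+2})$. It therefore equals $w_t$ up to that order, and
\begin{equation}\label{generated}
\psi_t=f_t-t^{k+1}(R_0-P_XR_0)+O(t^{k+2}).
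\end{equation}

\textbf{Step 3: Regression coefficients.} For $2\le s\le k$ let $S=\{1,\ldots,s\}$ and
\[
g_s=\frac{\phi_S}{\sigma^{2s}P_Sf_t} .
\]
Under any table with $X$-margin $\mu_t$, every function $h$ satisfies $\mean[g_sh]=\Delta_S\mean[h\mid X_S]$. In particular $\mean g_s=0$. Under $Q^{(k)}$, the least squares slopes of $g_s$ are $\Sigma^{-1}m$, where $\Sigma$ is the covariance matrix of $Z$ and $m_a=\mean_0[\psi_tg_s\phi_{\{a\}}]$.

These formulas are analytic in $t$. The absolute values of the entries of $\Sigma-\sigma^2I$ sum to at most $C\|\psi_t-1\|$, and so do those of the means of the $Z_a-r$. After decreasing $b_1$, it follows that $\|g_s\|$ and all slopes are bounded by $C^k$ on $|t|\le b_1$, and that the eigenvalue claim holds for real $t$ in this disc. We take $\tau_0\le b_1/4$.

By symmetry, the slopes on $X_j$ and $\tilde X_j$ are the same for all $k<j\le L$. Call them $\beta_s(t)$ and $\tilde\beta_s(t)$. Put $\theta_s=\kappa_{s+1}(r)(t/L)^{s+1}$. We show that
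\begin{equation}\label{slopes}
(\beta_s,\tilde\beta_s)=\begin{cases}(-\theta_s,-\theta_s)+O(t^{s+2})&\text{if }s<k,\\(-\theta_k,\,0)+O(t^{k+2})&\text{if }s=k.\end{cases}
\end{equation}

First compute $m_a^*=\Delta_S\mean_{\pi_t^*}[Z_a\mid X_S]$. It is zero for $a\in S$. For $a\notin S$, the conditional mean is an analytic function of $\Delta_aU_{S\cup a}$, so Lemma~\ref{lem:leading} and the Leibniz rule give $m_a^*=O(t^s)$. For $a\in\{p,\tilde p,j,\tilde j\}$ the set $S\cup a$ is transversal, and by Fact 1 we may compute under $\mu_t$. The conditional log odds of $X_p$ given $X_S$ are linear in $X_S$, with slopes $t/L$. Given $X_p$, the leaf $X_j$ is independent of $X_S$, and its conditional mean has slope $\sigma^2t/L+O(t^2)$ in $X_p$. Hence
\[
m^*_p=m^*_{\tilde p}=\kappa_{s+1}(r)(t/L)^s+O(t^{s+1}),\qquad
m^*_j=m^*_{\tilde j}=\sigma^2\theta_s+O(t^{s+2}).
\]

Next, \eqref{generated} gives $m_a-m_a^*=O(t^{k+1})$ for every $a$, and $m_j=m_j^*$ because the $X$-margins agree. If $s<k$, then $\phi_{S\cup\tilde j}$ is orthogonal to $R_0-P_XR_0$ under $\pi_0$, so $m_{\tilde j}=m^*_{\tilde j}+O(t^{k+2})$. If $s=k$, the coefficient of $\phi_{S\cup\tilde j}$ in $R_0-P_XR_0$ is $-\kappa_{k+1}(r)L^{-(k+1)}$, so
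\[
m_{\tilde j}=2\sigma^2\theta_k+O(t^{k+2}).
\]

Finally, by Lemma~\ref{lem:leading} and \eqref{generated}, $\Sigma$ has diagonal entries $\sigma^2+O(t)$ and off-diagonal entries $\sigma^4tJ_{ae}+O(t^2)$. So for $a\in\{j,\tilde j\}$,
\[
(\Sigma^{-1}m)_a=\sigma^{-2}m_a-(t/L)(m_p+m_{\tilde p})+O(t^{s+2})=\sigma^{-2}m_a-2\theta_s+O(t^{s+2}).
\]
This proves \eqref{slopes}.

\textbf{Step 4: Choice of $t$ and $g$.} Suppose $k=2$. By Cauchy's estimates, the remainders in \eqref{slopes} are at most $Ct^4$ for $0<t\le b_1/2$. Since $L\le2C_1$, we can take $t=c_2\tau$, with $c_2\in(0,1)$ depending only on $C_1$, so that $|\beta_2|-|\tilde\beta_2|\ge t^3/(32L^3)$. Then $g=g_2/C$ has the required properties.

Suppose $k\ge3$. The leading terms in \eqref{slopes} need not dominate at $t\asymp\tau$ when $k$ is large, so we cancel the knockoff slope exactly. Let
\[
\bar g=t^{-3}\big(\tilde\beta_2\,g_k-\tilde\beta_k\,g_2\big).
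\]
Both $\tilde\beta_2$ and $\tilde\beta_k$ vanish to order at least three, so the maximum principle gives $\|\bar g\|\le C^k$. The slope of $\bar g$ on $\tilde X_j$ is zero. Its slope on $X_j$ is
\[
t^{-3}\big(\tilde\beta_2\beta_k-\tilde\beta_k\beta_2\big)=:t^{k+1}G(t).
\]
By \eqref{slopes} and the maximum principle, $G$ is analytic and bounded by $C^k$ on $|t|\le b_1$. By \eqref{cumulant} and $L\le C_1k$,
\[
|G(0)|=\kappa_3(r)\,|\kappa_{k+1}(r)|\,L^{-(k+4)}\ge c_3^k,
\]
where $c_3>0$ depends only on $C_1$.

Apply the two-constants theorem \citep[Section 4.3]{ransford95} to the disc $|t|<2\tau$ with the segment $[\tau/2,\tau]$ removed. It states that
\[
|G(0)|\le\Big(\max_{[\tau/2,\tau]}|G|\Big)^{\varsigma}\Big(\max_{|t|=2\tau}|G|\Big)^{1-\varsigma},
\]
where $\varsigma\in(0,1)$ is the harmonic measure of the segment seen from $0$. By scaling, $\varsigma$ is a universal constant. So some real $t\in[\tau/2,\tau]$ has $|G(t)|\ge c_4^k$, with $c_4>0$ depending only on $C_1$. The model $\mu_t$ and the function $g=\bar g/C^k$ have the required properties.
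\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:gap} with $L=p-1$ and $C_1=2+2/\min(q,\epsilon)$. The table $\pi^{(k)}$ exists by Theorem~\ref{thm:upper}. Put $\Gamma=(c_1\tau)^{k+1}$, where we may assume $c_1\le1$. Subtracting $r$ from the columns does not change the Lasso slopes, so we use the regressors of Lemma~\ref{lem:gap}. Coefficient vectors below include the intercept, and $C$ again denotes universal constants.

Consider the 21 subsamples given by the ten folds, their complements and the whole sample. For $0<\delta\le1$, let $\Omega$ be the event that, in each subsample, the empirical second moment matrix has eigenvalues in $[1/10,2]$ and the least squares estimate is within Euclidean distance $\delta$ of $\beta^*$. The regressors are bounded by one. The population residual is orthogonal to them and has second moment at most $2$. Chebyshev's inequality therefore gives
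\[
\Pr(\Omega^c)\le\frac{Cp^2}{n\delta^2}.
\]

Work on $\Omega$, and let $\hat\lambda$ be the cross-validated penalty. The validation error of a vector $\beta$ on a fold equals its minimum plus the squared distance, in that fold's second moment matrix, from $\beta$ to that fold's least squares estimate. At $\lambda=0$ these excess errors sum to at most $C\delta^2$, so the same is true at $\hat\lambda$. Thus every training fit at $\hat\lambda$ is within $C\delta$ of $\beta^*$.

If $C\delta<\Gamma$, such a fit has a nonzero slope. By the Karush--Kuhn--Tucker conditions, the corresponding coordinate of the gradient of the training loss has absolute value $\hat\lambda$. This gradient vanishes at the training least squares estimate, which is within $C\delta$ of the fit. Hence $\hat\lambda\le C\delta$. On the whole sample, every coordinate of the gradient at $\hat\beta(\hat\lambda)$ is at most $\hat\lambda$ in absolute value, so
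\[
\|\hat\beta(\hat\lambda)-\beta^*\|_2\le10\sqrt{2p}\,\hat\lambda+\delta\le C\sqrt p\,\delta .
\]
Choose $\delta$ to be a small universal multiple of $\Gamma/\sqrt p$, so that this is less than $\Gamma/2$. Then $W_j>0$ for all $k<j\le L$, except on an event of probability at most $Cp^3/(n\Gamma^2)$. Since $p\le C_1k+1$, this probability is at most $\epsilon/2$ when $n\ge(c\tau)^{-2(k+1)}$, for a suitable $c=c(q,\epsilon)$.

These $L-k$ features are null, and only $k+1$ other features exist. At the value $\min_{k<j\le L}W_j$, the ratio in \eqref{threshold} is at most $(k+2)/(L-k)\le q$. So all $L-k$ of them are selected. At most $k$ features are non-null, and the false discovery proportion is therefore at least $1-k/L\ge1-\epsilon/2$. This gives $\fdr_k\ge(1-\epsilon/2)^2\ge1-\epsilon$.
\end{proof}

\section{Conclusions and Discussions}

We have located the order at which the Binary Knockoff construction of \citet{xie18} becomes reliable for weakly coupled Ising features. Their exact construction matches far more than is needed, since a multiple of $\log(np)$ orders reproduces its FDR and its power up to a vanishing error. On the other hand, their model-free guarantee does not extend to the second-order approximation, or to any order $o(\log n)$. This remains so when the feature distribution is known, the strength is fixed at an arbitrarily small value, and the statistic is the cross-validated Lasso.

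The results have some limitations. The response in Theorem~\ref{thm:lower} is nonlinear. The exact guarantee covers such responses, but our theorem does not contradict the good behavior reported in simulations with correctly specified models. The lower bound concerns the zero values in \eqref{targets}, and it does not rule out a better choice of the free parameters. The constant $\tau_0$ from our proof is far too small for numerical use. Theorem~\ref{thm:upper} reduces the number of parameters, but it does not bound the running time of the inversion.

Two questions remain open. One is whether the factor $p$ can be removed from the FDR bound. The other is whether the degrees can be removed from \eqref{strength}, which would admit dense mean-field models. The degrees enter the proof only through Lemma~\ref{lem:trees}(c).

\end{document}
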